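# Minimax Label Complexity of Offline Reinforcement Learning with Reward-Free Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) is often applied to logs in which transitions are plentiful but rewards must be annotated at a cost. We determine how the two kinds of data trade off under the two basic assumptions of value function approximation, realizability and concentrability. Suppose that there are $M$ state-action pairs, $2^L$ candidate $Q$-functions with $L\lesssim M$, concentrability coefficient $C$, and $m$ logged transitions of which $n$ carry a reward. For a fixed discount factor, the minimax suboptimality is of order

$$\min\Big\{1,\ \sqrt{\frac{CL}{n}}+C\sqrt{\frac Mm}\Big(\frac Ln\min\Big\{1,\frac Mm\Big\}\Big)^{1/4}\Big\},$$

with no logarithmic gap. In particular, $O(CL/\varepsilon^2)$ labels suffice for accuracy $\varepsilon$ exactly when $m\gtrsim CM/\varepsilon^{2/3}$. For fully labeled data the formula gives the sample complexity at every accuracy and coverage level, including a regime in which it is $CM^{3/4}L^{1/4}/\varepsilon$. Our method imputes rewards from the unlabeled transitions and uses the labels only to check and refit the imputations.

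## 1 Introduction

Learning from logged data is the main route to RL when experiments are costly or unsafe. In large state spaces, the learner usually starts from a class of candidate $Q$-functions. The two basic assumptions are *realizability*, that the class contains the optimal $Q$-function, and *concentrability*, that the data cover what policies can reach. Classical guarantees also require the class to be closed under Bellman updates (Munos and Szepesvári, 2008). Chen and Jiang (2019) conjectured that the basic assumptions alone are insufficient. Foster et al. (2022) confirmed this by showing that $\Omega(|\mathcal S|^{1/3})$ samples are needed on a state space $\mathcal S$, even with two candidates.

Logged data, however, come at two prices. Transitions are recorded automatically, while rewards may require human review. It therefore matters whether the dependence on $|\mathcal S|$ must be paid in rewards, and how many reward-free transitions would replace them.

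To our knowledge this trade-off has not been determined. The general upper bounds under the basic assumptions are tabular, and use about $C|\mathcal S|/\varepsilon^2$ labeled transitions (Li et al., 2024). Bounds free of $|\mathcal S|$ need more structure, such as stronger coverage (Xie and Jiang, 2021), a model for density ratios (Zhan et al., 2022), or linear values with trajectory data (Tkachuk et al., 2024). Jia et al. (2024) and Liu et al. (2026) prove hardness results for trajectory data and partial coverage. Reward-free data are used by Yu et al. (2022), and by Hu et al. (2023) in linear MDPs.

We settle the question with matching upper and lower bounds. We adapt the semi-supervised learning (SSL) setting of Sonabend-W et al. (2020) for two-stage treatment regimes, and our value correction resembles their refitting step. Their key observation is that an imputation of the missing outcomes need not be accurate. It is enough to refit it on the labeled data so that the few weighted moment equations needed by the value estimator hold.

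Two features separate our problem from theirs. First, their imputations converge uniformly to a limit, whereas ours may rest on one transition per state. Second, their importance weights come from a parametric model, whereas ours are unrestricted. We bound the two errors in dual norms, and show that their product is the minimax rate.

Several other ingredients have precedents. Pairwise comparison of candidates is used by Xie and Jiang (2021), and self-normalized tests of Bellman residuals by Zanette and Wainwright (2022). Our test is a split-sample instrumental variable statistic (Angrist and Krueger, 1995). Fitting weights to flow equations follows Liu et al. (2018), and our value estimator has the doubly robust form studied by Kallus and Uehara (2022). The lower bound builds on the covered but unreachable states of Foster et al. (2022). It also takes paired perturbations (Paninski, 2008) and heavy decoy elements (Chan et al., 2014) from distribution testing, where trade-offs between two sample sizes also occur (Gerber and Polyanskiy, 2024).

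Section 2 sets up the problem. Section 3 describes how we screen the candidates, and Section 4 how we evaluate their policies. Section 5 states the results and Section 6 discusses their limits. Proofs and technical lemmas are in Appendices A and B.

## 2 Problem setup

Consider a Markov decision process (MDP) with finite state space $\mathcal S$ and action space $\mathcal A$, and let $\mathcal X=\mathcal S\times\mathcal A$ satisfy $|\mathcal X|\le M$. The initial distribution $\rho$ and discount $\gamma$ are known, and $H=1/(1-\gamma)$.

At each $x\in\mathcal X$, the reward and next state $(R,S')\in[0,1]\times\mathcal S$ have an unknown joint law, with mean reward $r(x)$ and transition probabilities $P(\cdot\mid x)$. They may be dependent, as happens when the next state contains a surrogate for the outcome.

A policy $\pi$ has occupancy $d^\pi(x)=(1-\gamma)\sum_{h\ge0}\gamma^h\mathbb P^\pi(X_h=x)$ and value $J(\pi)=H\sum_xd^\pi(x)r(x)$. We write $J^*$ and $Q^*$ for the optimal value and $Q$-function.

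We observe two independent iid samples,

$$\mathcal L=\{(X_i,R_i,S_i')\}_{i=1}^n,\qquad \mathcal U=\{(X_j,S_j')\}_{j=1}^N,$$

in which $X$ has the same unknown distribution $\mu$. Let $m=n+N$, and let $\mathbb P_n$ denote the average over $\mathcal L$.

The learner is given a class $\mathcal F\subset[0,H]^{\mathcal X}$ with $|\mathcal F|\le2^L$, for an integer $L\ge1$, and a coverage bound $C\ge1$. For $f\in\mathcal F$, let $V_f(s)=\max_af(s,a)$. Let $\pi_f$ be its greedy policy under a fixed tie-breaking rule, and put $d_f=d^{\pi_f}$.

For nonnegative vectors, the Hellinger distance is $\mathsf h(u,v)=\|\sqrt u-\sqrt v\|_2$. Products such as $\mu w$ are coordinatewise, and $(uP)(s)=\sum_xu(x)P(s\mid x)$. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $\asymp_\gamma$ allows them to depend on $\gamma$.

## 3 Semi-Supervised Screening of $Q$-functions

### 3.1 Traditional residual minimization

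Define the residual of a candidate and its conditional mean by

$$Z_f=f(X)-\gamma V_f(S')-R,\qquad b_f(x)=\mathbb E[Z_f\mid X=x].$$

Then $|Z_f|\le H$ and $b_{Q^*}=0$. Minimizing $\mathbb P_nZ_f^2$ is inconsistent in general, because its mean includes a conditional variance that depends on $f$. To measure $b_f^2$ we need two independent factors, and we take one of them from $\mathcal U$.

### 3.2 Semi-supervised screening

If $N<n$, we first erase the rewards of $\lceil n/2\rceil$ labeled transitions and move them to $\mathcal U$. In Sections 3 and 4, $n\le N$ denote the resulting sizes. Let $n_x$ and $N_x$ count the occurrences of $X=x$ in $\mathcal L$ and $\mathcal U$, and put $k_x=\min(n_x,N_x)$. For a failure probability $\delta$, set $t=\log(16|\mathcal F|/\delta)$.

**Step I: Imputation.** Each $f$ is the optimal $Q$-function for its *implied reward* $r_f(x)=f(x)-\gamma\mathbb E[V_f(S')\mid x]$, and $b_f=r_f-r$. Wherever $N_x\ge1$, we impute

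$$\hat r_f(x)=f(x)-\frac{\gamma}{N_x}\sum_{j\in\mathcal U:\,X_j=x}V_f(S'_j).$$

**Step II: Moment checks.** Let $\bar Z_f(x)$ be the average of $Z_f$ over the labeled transitions at $x$. Summing over $x$ with $k_x\ge1$, define

$$T_{f,g}=\sum_xk_x\{\hat r_f(x)-\hat r_g(x)\}\bar Z_f(x),\qquad W_{f,g}=\sum_xk_x\{\hat r_f(x)-\hat r_g(x)\}^2 .$$

We retain

$$\hat{\mathcal F}_1=\Big\{f\in\mathcal F:\ T_{f,g}\le H\sqrt{tW_{f,g}/2}\ \text{ for all }g\in\mathcal F\Big\}.$$

The statistics $T_{Q^*,g}$ are centered however poor the imputations are. Imputation error affects only the power of the checks.

## 4 Semi-Supervised Evaluation of the Retained Policies

The value of $\pi_f$ under the reward $r_f$ is $\rho^\top V_f$. Its true value is therefore

$$J(\pi_f)=\rho^\top V_f-H\sum_xd_f(x)b_f(x).\tag{1}$$

Only one weighted moment of the imputation error needs correcting.

**Step I: Weights from the unlabeled data.** Let $\hat\mu(x)=N_x/N$. For $w\in[0,C]^{\mathcal X}$ and $v\in\mathbb R_+^{\mathcal S}$, define

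$$(\hat\Lambda w)(s)=\frac1N\sum_{j\in\mathcal U}w(X_j)I(S'_j=s),\qquad \Phi_f(v)(s,a)=I\{a=\pi_f(s)\}\{(1-\gamma)\rho(s)+\gamma v(s)\}.$$

The occupancy solves $d_f=\Phi_f(d_fP)$. We let $\hat w_f$ minimize

$$\hat\Delta_f(w)=\mathsf h\big(\hat\mu w,\Phi_f(\hat\Lambda w)\big)\quad\text{over }w\in[0,C]^{\mathcal X}.$$

The square of this objective is convex. Put $\hat{\mathcal F}_2=\{f:\hat\Delta_f(\hat w_f)\le2\sqrt{5CM/N}\}$.

**Step II: Refitting.** We shift the implied reward by the constant $\hat\eta_f=-\mathbb P_n\{\hat w_f(X)Z_f\}$. The value of $\pi_f$ under the refitted reward is

$$\hat J_f=\rho^\top V_f+H\hat\eta_f .$$

**Step III: Selection.** We return $\hat\pi=\pi_{\hat f}$, where $\hat f$ maximizes $\hat J_f$ over $\hat{\mathcal F}_1\cap\hat{\mathcal F}_2$. If this set or $\mathcal L$ is empty, we return any policy.

## 5 Theoretical Results

**Assumption 1 (Realizability).** $Q^*\in\mathcal F$.

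**Assumption 2 (Concentrability).** $d^\pi\le C\mu$ for every policy $\pi$.

Assumption 2 is implied by the per-step condition of Foster et al. (2022), namely $\mathbb P^\pi(X_h=x)\le C\mu(x)$ for all $\pi,h,x$. Our hard instances satisfy that stronger condition. We state the rates in terms of

$$\alpha=\frac{CM}{m},\qquad\beta=\frac{CL}{n},\qquad \Psi(\alpha,\beta)=\sqrt\beta+\sqrt\alpha\,\{\beta(\alpha\wedge C)\}^{1/4}.$$

### 5.1 Theoretical results for the SSL procedure

**Theorem 1 (Upper bound).** *Let $\delta\in(0,1)$ and $M\ge\max\{|\mathcal X|,\log(4/\delta)\}$. Under Assumptions 1 and 2, with probability at least $1-\delta$,*

$$J^*-J(\hat\pi)\lesssim H^3\,\Psi\Big(\alpha,\ \frac{C\log(16|\mathcal F|/\delta)}{n}\Big).$$

The same procedure remains valid when only the optimal policy is covered.

**Proposition 2 (Partial coverage).** *In Theorem 1, replace Assumption 2 by $d_{Q^*}\le C\mu$. Then, with probability at least $1-\delta$,*

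$$J^*-J(\hat\pi)\lesssim H^4\Big\{\sqrt{\frac{C\log(16|\mathcal F|/\delta)}n}+\frac{CM}m\Big\}.$$

### 5.2 Minimax optimality

**Theorem 3 (Lower bound).** *Let $\gamma\in[1/2,1)$, $C\ge16$, $M\ge26L$, $n\ge1$ and $N\ge0$. For every learner there is a two-action instance satisfying Assumptions 1 and 2 on which, with probability at least $1/4$,*

$$J^*-J(\hat\pi)\gtrsim\min\{1,\Psi(\alpha,\beta)\}.$$

*The instance satisfies per-step concentrability, and $Q^\pi\in\mathcal F$ for all $\pi$. When $N=0$, its rewards can be taken to be deterministic functions of the state.*

Let $\varepsilon^*$ be the infimum of those $\varepsilon$ for which some learner is $\varepsilon$-optimal with probability $9/10$ on every instance with parameters $(M,L,C,\gamma)$. Under the conditions of Theorem 3, the two theorems give

$$\varepsilon^*\asymp_\gamma\min\{1,\Psi(\alpha,\beta)\}.$$

Solving for $n$ yields the following.

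**Corollary 4 (Label complexity).** *Under the conditions of Theorem 3, let $\varepsilon$ be below a sufficiently small constant. Up to constants depending only on $\gamma$:*

*(a) With $m\ge n$ transitions in total, accuracy $\varepsilon$ is attainable if and only if*

$$n\gtrsim\frac{CL}{\varepsilon^2}\Big\{1+\frac{\alpha^2(\alpha\wedge C)}{\varepsilon^2}\Big\}.$$

*(b) With fully labeled data, the sample complexity is*

$$\frac{CL}{\varepsilon^2}+\min\Big\{\Big(\frac C\varepsilon\Big)^{4/3}M^{2/3}L^{1/3},\ \frac C\varepsilon M^{3/4}L^{1/4}\Big\}.$$

**Remark 5.**

1) The state space drops out of the label complexity exactly when $m\gtrsim CM/\varepsilon^{2/3}$. Below this threshold, the number of labels needed scales as $m^{-3}$ for $m\ge M$ and as $m^{-2}$ for $m\le M$.

2) At the threshold, a policy can still place mass of order $\varepsilon^{2/3}\gg\varepsilon$ on pairs that never occur in the data. The screened candidate supplies the values there.

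3) In part (b), the complexity is $CM^{3/4}L^{1/4}/\varepsilon$ for $(L/M)^{3/4}\le\varepsilon\le C(L/M)^{1/4}$, and $CL/\varepsilon^2$ for smaller $\varepsilon$. No single exponent of $M$ describes the problem at all accuracies.

## 6 Discussion

Under realizability and concentrability, the dependence on the state space can be paid entirely in reward-free transitions. We have found the exchange rate jointly in $n$, $N$, $M$, $L$ and $C$.

Some questions remain. Our bounds differ by a factor $H^3$, so they do not determine the dependence on the horizon. They are sharp in $M$, but not in $|\mathcal S|$ and $|\mathcal A|$ separately. We do not claim that Proposition 2 is tight.

The lower bound uses a data distribution that charges unreachable states. Unlike the one in Foster et al. (2022), it is unknown to the learner. For $N>0$ the construction also uses dependence between the reward and the next state. Knowledge of $\mu$, conditionally independent rewards, or trajectory data may permit better rates.

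## References

- Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory*. arXiv:1904.02291.
- Angrist, J. and Krueger, A. (1995). Split-sample instrumental variables estimates of the return to schooling. *J. Bus. Econ. Stat.*
- Chan, S.-O., Diakonikolas, I., Valiant, G. and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.
- Chen, J. and Jiang, N. (2019). Information-theoretic considerations in batch reinforcement learning. *ICML*.
- Foster, D., Krishnamurthy, A., Simchi-Levi, D. and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*. arXiv:2111.10919.
- Gerber, P. and Polyanskiy, Y. (2024). Likelihood-free hypothesis testing. *IEEE Trans. Inf. Theory*.
- Hu, H., Yang, Y., Zhao, Q. and Zhang, C. (2023). The provable benefits of unsupervised data sharing for offline reinforcement learning. *ICLR*.
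- Jia, Z., Rakhlin, A., Sekhari, A. and Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.
- Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.*
- Kallus, N. and Uehara, M. (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Oper. Res.*
- Li, G., Shi, L., Chen, Y., Chi, Y. and Wei, Y. (2024). Settling the sample complexity of model-based offline reinforcement learning. *Ann. Statist.*
- Liu, H., Snyder, B. and Wei, C.-Y. (2026). On the complexity of offline reinforcement learning with $Q^*$-approximation and partial coverage. arXiv:2602.12107.
- Liu, Q., Li, L., Tang, Z. and Zhou, D. (2018). Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*.
- Munos, R. and Szepesvári, C. (2008). Finite-time bounds for fitted value iteration. *JMLR*.
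- Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*.
- Sonabend-W, A., Laha, N., Ananthakrishnan, A., Cai, T. and Mukherjee, R. (2020). Semi-supervised off policy reinforcement learning. arXiv:2012.04809.
- Tkachuk, V., Weisz, G. and Szepesvári, C. (2024). Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. arXiv:2405.16809.
- Xie, T. and Jiang, N. (2021). Batch value-function approximation with only realizability. *ICML*.
- Yu, T., Kumar, A., Chebotar, Y., Hausman, K., Finn, C. and Levine, S. (2022). How to leverage unlabeled data in offline reinforcement learning. *ICML*.
- Zanette, A. and Wainwright, M. (2022). Bellman residual orthogonalization for offline reinforcement learning. *NeurIPS*.
- Zhan, W., Huang, B., Huang, A., Jiang, N. and Lee, J. (2022). Offline reinforcement learning with realizability and single-policy concentrability. *COLT*.

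## Appendix A Proof of Main Results

### A.1 Upper bounds

In this subsection $n\le N$ are the sizes after the transfer of Section 3.2, and we reset $\alpha=CM/N$ and $\beta=Ct/n$. The bounds are trivial if there was only one label. Otherwise, the transfer changes these two ratios by at most a factor of three.

Since suboptimality never exceeds $H$, we may assume $\beta\le1$. Treating $\alpha\le1$ and $\alpha>1$ separately then gives

$$\sqrt{\alpha\beta}\le\Psi:=\Psi(\alpha,\beta).\tag{2}$$

Define $\omega(x)=\mu(x)\min\{1,N\mu(x)\}$ and $B_f=\sum_x\omega(x)b_f(x)^2$. We state two lemmas, derive the upper bounds, and then prove the lemmas.

**Lemma 6.** *There is an event $\mathcal E$, determined by $\mathcal U$ and of probability at least $1-\delta/2$, on which $\mathsf h^2(\hat\mu,\mu)\le5M/N$ and, for every $f\in\mathcal F$:*

*(a) if $d_f\le C\mu$, then $f\in\hat{\mathcal F}_2$;*

*(b) if $f\in\hat{\mathcal F}_2$, then $\mathsf h(\mu\hat w_f,d_f)\le18H\sqrt\alpha$.*

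**Lemma 7.** *On $\mathcal E$, outside an event of probability at most $6|\mathcal F|e^{-t}$, we have $Q^*\in\hat{\mathcal F}_1$, and every $f\in\hat{\mathcal F}_1$ satisfies*

$$CB_f\lesssim H^2\big\{\beta+\sqrt{\beta(\alpha\wedge C)}\big\}.$$

By (2), this bound implies

$$\sqrt{\alpha CB_f}\lesssim H\Psi.\tag{3}$$

**Proof of Theorem 1.** Write $u_f=\mu\hat w_f$. By (1),

$$\frac{J(\pi_f)-\hat J_f}{H}=\underbrace{\mathbb P_n(\hat w_fZ_f)-\sum_xu_fb_f}_{(I)}+\underbrace{\sum_x(u_f-d_f)b_f}_{(II)}.$$

(I) Condition on $\mathcal U$ in $\mathcal E$, and let $f\in\hat{\mathcal F}_2$. The variables $\hat w_f(X)Z_f$ are iid with mean $\sum_xu_fb_f$, and are bounded by $CH$. By Lemma 6(b), their second moment is at most

$$CH^2\sum_xu_f(x)\le CH^2(1+18H\sqrt\alpha)^2.$$

Apply Bernstein's inequality and (2). Except with probability $2|\mathcal F|e^{-t}$, all such $f$ satisfy

$$|(I)|\lesssim H(1+H\sqrt\alpha)\sqrt\beta+H\beta\lesssim H^2\Psi .$$

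(II) Let $f\in\hat{\mathcal F}_1\cap\hat{\mathcal F}_2$. Both $u_f$ and $d_f$ lie between $0$ and $C\mu$.

- If $0<N\mu(x)<1$, then $(u_f-d_f)^2/\omega\le C^2/N$ at $x$.
- If $N\mu(x)\ge1$, then $(u_f-d_f)^2/\omega\le4C(\sqrt{u_f}-\sqrt{d_f})^2$ at $x$.

Summing and using Lemma 6(b),

$$\sum_{x:\mu(x)>0}\frac{(u_f-d_f)^2}{\omega}\le C\alpha+4C\,\mathsf h^2(u_f,d_f)\lesssim H^2C\alpha.$$

Cauchy–Schwarz and (3) now give $|(II)|\lesssim H\sqrt{\alpha CB_f}\lesssim H^2\Psi$.

The total failure probability is at most $\delta/2+8|\mathcal F|e^{-t}=\delta$. On the remaining event, $Q^*\in\hat{\mathcal F}_1\cap\hat{\mathcal F}_2$, and $|\hat J_f-J(\pi_f)|\lesssim H^3\Psi$ throughout that set. The theorem follows because $J(\pi_{Q^*})=J^*$ and $\hat J_{\hat f}\ge\hat J_{Q^*}$. ∎

**Proof of Proposition 2.** Lemmas 6 and 7 do not use Assumption 2, and $Q^*$ is still retained. Only term (II) changes. We use

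$$|u_f-d_f|\le2\sqrt{C\mu}\,|\sqrt{u_f}-\sqrt{d_f}|+(\sqrt{u_f}-\sqrt{d_f})^2,\qquad \sum_x\mu b_f^2\le B_f+\frac{H^2M}N.$$

These give

$$|(II)|\le2\,\mathsf h(u_f,d_f)\sqrt{CB_f+H^2\alpha}+H\,\mathsf h^2(u_f,d_f)\lesssim H^2\Psi+H^3\alpha.$$

Finally, $\Psi\le\sqrt\beta+\alpha^{3/4}\beta^{1/4}\le2\sqrt\beta+\alpha$. ∎

**Proof of Lemma 6.** Let $\mathcal E$ be the event that

$$\mathsf h^2(\hat\mu,\mu)\le5M/N\qquad\text{and}\qquad\sup_{w\in[0,C]^{\mathcal X}}\mathsf h^2\big(\hat\Lambda w,(\mu w)P\big)\le5\alpha .$$

By Lemma 9(a), the function under the supremum is convex in $w$. It is therefore maximized at a vertex $w=CI_A$ with $A\subseteq\mathcal X$.

Fix $A$, and consider the variable equal to $S'$ when $X\in A$ and to an extra symbol otherwise. Its empirical and true laws, with the extra coordinate deleted, are $\hat\Lambda w/C$ and $(\mu w)P/C$. Lemma 9(b) and a union bound give

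$$\mathbb P(\mathcal E^c)\le(2^M+1)2^Me^{-5M/2}\le2e^{-M}\le\delta/2.$$

Let $\Delta_f(w)=\mathsf h(\mu w,\Phi_f((\mu w)P))$. Lemma 9(a) gives $\mathsf h(\Phi_f(v),\Phi_f(v'))\le\sqrt\gamma\,\mathsf h(v,v')$, and clearly $\mathsf h^2(\hat\mu w,\mu w)\le C\,\mathsf h^2(\hat\mu,\mu)$. By the triangle inequality, on $\mathcal E$,

$$|\hat\Delta_f(w)-\Delta_f(w)|\le2\sqrt{5\alpha}\quad\text{for all }f,w.$$

If $d_f\le C\mu$, then $w=d_f/\mu$ (with $0/0=0$) is feasible and has $\Delta_f(w)=0$. This proves (a).

If $f\in\hat{\mathcal F}_2$, then $\Delta_f(\hat w_f)\le4\sqrt{5\alpha}$. Since $d_f=\Phi_f(d_fP)$,

$$\mathsf h(u_f,d_f)\le\Delta_f(\hat w_f)+\mathsf h\big(\Phi_f(u_fP),\Phi_f(d_fP)\big)\le4\sqrt{5\alpha}+\sqrt\gamma\,\mathsf h(u_f,d_f).$$

Part (b) follows from $1/(1-\sqrt\gamma)\le2H$. ∎

**Proof of Lemma 7.** (I) *Labeled noise.* Condition on $\mathcal U$ and on the labeled $X_i$. Each $Z_f$ then ranges over an interval of length $H$. Because $k_x\le n_x$, the squared coefficients of these variables in $T_{f,g}$ sum to at most $W_{f,g}$. By Hoeffding's inequality,

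$$T_{f,g}-\sum_xk_x(\hat r_f-\hat r_g)b_f$$

exceeds $H\sqrt{tW_{f,g}/2}$ with probability at most $e^{-t}$, and the same holds for its negative. Apply the upper tail to the pairs $(Q^*,g)$ and the lower tail to the pairs $(f,Q^*)$. We obtain $Q^*\in\hat{\mathcal F}_1$ and

$$\sum_xk_x(\hat r_f-\hat r_{Q^*})b_f\le H\sqrt{2tW_{f,Q^*}}\quad\text{for all }f\in\hat{\mathcal F}_1.\tag{4}$$

(II) *Imputation noise.* Fix $f$ and condition on the $X$'s of both samples. Where $N_x\ge1$, write $\hat r_f-\hat r_{Q^*}=b_f+\xi$. The $\xi(x)$ are independent, centered and sub-Gaussian with variance proxy $H^2/N_x$. Put

$$G=\sum_xk_xb_f(x)^2,\qquad K=\sum_{x:N_x\ge1}k_x/N_x .$$

Since $k_x\le N_x$, we have $\sum_xk_xb_f\xi\ge-H\sqrt{2tG}$ except with probability $e^{-t}$.

A centered sub-Gaussian variable with proxy $\sigma^2$ satisfies $\mathbb Ee^{s\xi^2}\le(1-2s\sigma^2)^{-1/2}$ for $0\le2s\sigma^2<1$. Take $s=k_x/(4H^2)$, and use $(1-y)^{-1/2}\le e^y$ on $[0,1/2]$. This gives $\mathbb E\exp\{\sum_xk_x\xi^2/(4H^2)\}\le e^{K/2}$. Hence $\sum_xk_x\xi^2\le H^2(2K+4t)$ except with probability $e^{-t}$.

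For $f\in\hat{\mathcal F}_1$, substituting both bounds in (4) gives

$$G-H\sqrt{2tG}\le H\sqrt{2t}\,\big(\sqrt G+H\sqrt{2K+4t}\big).$$

Using $2H\sqrt{2tG}\le G/2+4H^2t$, we conclude that $G\le H^2(14t+4\sqrt{tK})$.

(III) *Counts.* Apply Lemma 10 with $\vartheta_x=b_f(x)^2/H^2$. For each $f$, it gives $nB_f/6\le G+H^2t$ except with probability $e^{-t}$.

Next, $K$ is at most the sum over labeled $i$ of $I(N_{X_i}\ge1)/N_{X_i}$. Given $\mathcal U$, these terms are iid in $[0,1]$. Since $\mu\le2\hat\mu+2(\sqrt\mu-\sqrt{\hat\mu})^2$, their mean on $\mathcal E$ is

$$\sum_{x:N_x\ge1}\frac{\mu(x)}{N_x}\le\frac{2M}N+2\,\mathsf h^2(\hat\mu,\mu)\le\frac{12M}N.$$

A Chernoff bound gives $K\le\min\{n,\,24nM/N+t\}$ except with probability $e^{-t}$. Combining the three parts,

$$B_f\lesssim H^2\Big\{\frac tn+\sqrt{\frac tn\min\Big(1,\frac MN\Big)}\Big\}.$$

Multiplying by $C$ gives the claim. We excluded $5|\mathcal F|+1$ events, each of probability at most $e^{-t}$. ∎

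### A.2 Lower bound

We return to $\alpha=CM/m$ and $\beta=CL/n$. Set $\bar n=4n/L$, $\bar m=4m/L$ and $\kappa=n/m\le1$. We describe rewards after subtracting $1/2$, and values after subtracting $H/2$. Unspecified rewards are zero.

A *block* is a random MDP on a fixed state set with actions $\{0,1\}$. It has a root state, a parameter $\theta\in\{\pm1\}$, and a possibly random mass $\nu(s)\ge0$ on each state. Its *Poisson data* contain, for each $(s,a)$, independent Poisson numbers of labeled and unlabeled transitions, with means $\bar n\nu(s)/2$ and $\bar m\nu(s)/2$. Let $\mathbb Q_\theta$ be the law of these data, averaged over the randomness of the block.

**Lemma 8.** *Suppose that a block has the following properties.*

1. *Its total mass lies in $[2,8]$.*
2. *Starting at the root, the probability of being at $s$ is at most $C\nu(s)/16$, at any time and under any policy.*
3. *Actions matter only at the root, which is never revisited. The $Q$-function depends only on $\theta$, and $Q(\mathrm{root},1)-Q(\mathrm{root},0)=\theta g$ with $g>0$.*
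4. *$\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)\le1/4$.*

*Then every learner has suboptimality at least $g/8$, with probability at least $1/4$, on some instance made of $L$ blocks. This instance has $|\mathcal F|=2^L$, per-step concentrability at most $C$, and $Q^\pi\in\mathcal F$ for all $\pi$. If $N=0$, property 4 is needed only for the labeled data.*

**Proof of Theorem 3.** In both constructions below, the root has mass $16/C$. An absorbing state $o$ has mass $2-16/C\ge1$, and action $0$ at the root leads to $o$. Both states satisfy property 2.

**(I) The first term.** Let action $1$ also lead to $o$, with reward $Y/2$, where $Y\in\{\pm1\}$ has mean $\theta\zeta$. The expected number of labels for this action is $32/\beta$. Each contributes at most $2\zeta^2$ to the squared Hellinger distance, so $\mathsf h^2(\mathbb Q_+,\mathbb Q_-)\le64\zeta^2/\beta$. Take $\zeta=\min(1,\sqrt\beta)/32$. Since $\mathrm{TV}\le\mathsf h$, Lemma 8 applies with

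$$g=\min(1,\sqrt\beta)/64.\tag{5}$$

**(II) The construction for the second term.** Let

$$k=\Big\lfloor\frac M{26L}\Big\rfloor,\qquad q=\frac{\min(1,\bar m/k)}{100},\qquad\lambda=\min\Big\{\frac12,\ \frac1{10}\Big(\frac q{k\kappa}\Big)^{1/4},\ \frac{\bar m}{Ck}\Big\}.$$

Put $p=\lambda k/\bar m\le1/C$ and $\zeta=Cp/64$.

Besides the root and $o$, the block has an absorbing state $z$, *entry states* $(i,b)$ and *column states* $(j,\ell,b)$. Here $i,j\in\{1,\dots,k\}$, $\ell\in\{1,2,3,4\}$ and $b\in\{\pm1\}$. There are $10k+3$ states, so $L$ blocks have at most $26kL\le M$ state-action pairs.

Draw independent uniform signs $\chi_i$ and $\tau_{j1},\tau_{j2},\tau_{j3}$, and put $\sigma_j=\tau_{j1}\tau_{j2}\tau_{j3}$. Independently, make each column a *decoy* ($c_j=-1$) with probability $q$, and a *signal* ($c_j=1$) otherwise. If there are more than $\min(k/2,\bar m)$ decoys, reset all columns to signals. By Markov's inequality, a reset has probability at most $0.02$.

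| State | Transition | Mass $\nu$ |
|---|---|---|
| root (action 1) | to each $(i,\chi_i)$ with probability $\zeta/k$, otherwise to $o$ | $16/C$ |
| $(i,b)$ | to $(j,1,+1)$, with $j$ uniform among columns having $c_j=b\chi_i$ | $p/k^2$ times the number of such columns |
| $(j,\ell,b)$, $\ell\le3$ | to $(j,\ell+1,b\tau_{j\ell})$ | $p/(2k)$ |
| $(j,4,b)$, signal | law (6) with $v=b\sigma_j$ | $p/(2k)$ |
| $(j,4,b)$, decoy | law (6) with $v=0$ | $1/(2\bar m)$ |
| $z$ | absorbing, with reward $\theta(1-\gamma)/(2\gamma)$ | $0$ |

An entry state with no eligible column has mass zero and moves to $(1,1,+1)$. At level $4$ the reward is $Y/2$, where, for $y=\pm1$,

$$\mathbb P(S'=z,Y=y)=\frac{1-v}8,\qquad\mathbb P(S'=o,Y=y)=\frac{3+v+\theta vy}8.\tag{6}$$

All centered rewards lie in $[-1/2,1/2]$ because $\gamma\ge1/2$. We now check properties 1–3.

The total mass lies between $2$ and $3+5p$, which gives property 1.

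From the root one reaches only the entry states $(i,\chi_i)$ and the signal columns. One arrives at level $4$ with $v=1$, so $z$ is unreachable. There are at least $k/2$ signal columns. Every reachable entry or column state therefore has mass at least $p/(2k)$, and probability at most $2\zeta/k=Cp/(32k)$. This gives property 2.

The value at level $4$ is

$$\frac{\theta v}8+\gamma\cdot\frac{1-v}4\cdot\frac\theta{2\gamma}=\frac\theta8,$$

whatever $v$ is. All earlier values are thus determined by $\theta$, and property 3 holds with $g=\gamma^5\zeta/8\asymp Cp$.

**(III) Reduction to independent columns.** To check property 4, we omit the reset. This changes $\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)$ by at most $0.04$. We also ignore transitions from the root or $o$ into $o$, and the action labels at non-root states. These are independent of everything else and of $\theta$.

Let $\Gamma$ record the following counts, separately for labeled and unlabeled data:

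- transitions from the root into entry pair $i$, with total mean at most $\lambda/4$;
- transitions from entry pair $i$ into column $j$, with total mean $(1+\kappa)\lambda/k$;
- transitions out of level $\ell\le3$ of column $j$, with total mean $(1+\kappa)\lambda$.

These counts are independent Poisson variables whose means do not involve $\theta,\chi,\tau$ or $c$. Hence $\Gamma$ is independent of those variables and of the level-4 data.

Call an entry pair *busy* if at least two observed transitions enter or leave it. Call a column *exposed* if it receives a transition from a busy pair. Call it *traced* if all of its levels $1,2,3$ are sampled.

To bound exposure, count ordered pairs of distinct transitions that share an entry pair, with the first going into column $j$. This gives the first of the bounds

$$\mathbb P(j\text{ exposed})\le k\cdot\frac{2\lambda}k\cdot3\lambda=6\lambda^2,\qquad\mathbb P(j\text{ traced})\le8\lambda^3.\tag{7}$$

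The *record* of column $j$ consists of its level-4 data, the $\tau_{j\ell}$ at its sampled levels, and, if it is exposed, $c_j$. Given $\Gamma$, the records are independent.

The remaining data can be simulated from $\Gamma$ and the records without knowing $\theta$. At entry pair $i$, incoming transitions show the sign $\chi_i$, and transitions to column $j$ show $\chi_ic_j$. For a busy pair, all the $c_j$ involved are recorded, so it suffices to draw $\chi_i$ afresh. Any other pair shows at most one sign, which is uniform and independent of the rest. Transitions out of levels $1,2,3$ are determined by uniform starting signs and the recorded $\tau_{j\ell}$.

By data processing and subadditivity of $\mathsf h^2$ over products,

$$\mathsf h^2(\mathbb Q_+,\mathbb Q_-)\le\sum_{j=1}^k\mathbb E\,\mathsf h_j^2(\Gamma),\tag{8}$$

where $\mathsf h_j(\Gamma)$ is the Hellinger distance between the two conditional laws of record $j$.

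**(IV) The distance for one column.** At level $4$, the labeled and unlabeled counts have means $(\kappa\lambda,\lambda)$ for a signal, and $(\kappa,1)$ for a decoy. Let $A$ be the labeled count and $A^+$ the total count. The law $\mathbb D$ of a decoy's level-4 data does not depend on $\theta$.

By (6), one observation from a signal has density $1+\sigma_j\varphi$ relative to one from a decoy, where

$$\varphi=\begin{cases}-b&\text{if }S'=z,\\ b(1+\theta y)/3&\text{if }S'=o\text{ and the observation is labeled},\\ b/3&\text{if }S'=o\text{ and it is unlabeled}.\end{cases}$$

In an untraced column, $\sigma_j$ is uniform and independent of the recorded $\tau_{j\ell}$. Given the counts, the observations from an untraced signal therefore have relative density

$$F_\theta=\tfrac12\prod(1+\varphi)+\tfrac12\prod(1-\varphi)\in[0,2^{A^+}].$$

This is free of $\theta$ outside the event $E=\{A\ge1,\ A^+\ge2\}$. We distinguish three cases, using $\mathsf h^2\le2\,\mathrm{TV}$ in the first two.

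*Traced.* The two records can be coupled to agree unless the column is a signal and $A\ge1$. Hence $\mathsf h_j^2\le2\kappa\lambda$.

*Untraced and exposed.* The two laws differ only for a signal, and only on $E$. For a signal, $\mathbb P(E)\le\mathbb E[A(A^+-1)]\le2\kappa\lambda^2$. Hence $\mathsf h_j^2\le4\kappa\lambda^2$.

*Untraced and unexposed.* The level-4 data have density

$$q+(1-q)e^{(1+\kappa)(1-\lambda)}\lambda^{A^+}F_\theta$$

relative to $\mathbb D$. This density is at least $q$ for both values of $\theta$. Using $2\lambda\le1$ and $\mathbb D(E)\le\kappa$,

$$\mathsf h_j^2\le\frac{e^4}{4q}\,\mathbb E_{\mathbb D}\big[(2\lambda)^{2A^+}I_E\big]\le\frac{4e^4\kappa\lambda^4}q.$$

Combining the three cases with (7) and (8),

$$\mathsf h^2(\mathbb Q_+,\mathbb Q_-)\le k\kappa\lambda^4\Big(16+24+\frac{4e^4}q\Big)\le\frac{260\,k\kappa\lambda^4}q\le0.026.$$

Restoring the reset, $\mathrm{TV}\le\sqrt{0.026}+0.04<1/4$. Lemma 8 therefore applies.

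**(V) The rate.** We have $Ck/\bar m\asymp\alpha$ and $q/(k\kappa)\asymp\beta(\alpha\wedge C)/\alpha^2$. With $\psi=\sqrt\alpha\{\beta(\alpha\wedge C)\}^{1/4}$, it follows that

$$g\asymp Cp\asymp\alpha\lambda\asymp\min\{\alpha,\psi,1\}.$$

If $\alpha\ge\min(\psi,1)$, this is of order $\min(\psi,1)$. Otherwise $\alpha<1$ and $\alpha<\psi=\alpha^{3/4}\beta^{1/4}$. Then $\psi\le\beta$, so $\min(\psi,1)\le\min(\sqrt\beta,1)$, which (5) already covers. The better of the two constructions thus gives $g\gtrsim\min(1,\Psi)$.

**(VI) Deterministic rewards when $N=0$.** Add absorbing states $o_+$ and $o_-$, each of mass $1$, with rewards $\pm1/2$. In either construction, replace "reward $Y/2$ and move to $o$" by "reward $0$ and move to $o_Y$". In the second construction, also give reward $0$ to transitions from level $4$ into $z$, and give $z$ the reward $\theta/2$. The value at level $4$ becomes $\gamma H\theta/8$.

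Properties 1–3 still hold, with $g$ multiplied by $\gamma H\ge1$. The new labeled data can be simulated from the old, so property 4 holds for them. A block now has at most $10k+5$ states, which is at most $13k$ when $k\ge2$. When $k=1$, we have $\alpha\asymp\beta$ and so $\min(1,\Psi)\asymp\min(1,\sqrt\beta)$. The first construction, which has four states, then suffices. ∎

**Proof of Lemma 8.** Take $L$ independent blocks with independent uniform parameters $\theta_1,\dots,\theta_L$, and let $\rho$ be uniform on their roots. Let $\mathcal F$ consist of the $2^L$ possible $Q$-functions. Put $\mu(s,a)=\nu(s)/(2\nu_{\rm tot})$, where $\nu_{\rm tot}\in[2L,8L]$ is the total mass. Properties 2 and 3 give concentrability and realizability.

Given the instance, the pooled Poisson data in random order are iid transitions with $X\sim\mu$. Their labeled and unlabeled counts are Poisson, with means at least $8n$ and $8m$. Since $\mathbb P\{\mathrm{Poi}(8n)\le n\}\le(8e^{-7})^n<0.01$, there are at least $n$ labeled and $N$ unlabeled transitions, except with probability $0.02$. Run the learner on the first $n$ and $N$ of them, and return any policy if there are too few.

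The blocks, with their parameters and Poisson data, are independent. By property 4, the returned policy chooses the wrong action at each root with probability at least $(1-1/4)/2=3/8$. Its suboptimality is $gW$, where $W\in[0,1]$ is its probability of a wrong action averaged over the roots. Thus $\mathbb EW\ge3/8$, which implies $\mathbb P(W\ge1/8)\ge2/7$. Since $2/7-0.02>1/4$, some instance has the stated property. ∎

## Appendix B Technical Lemmas

**Lemma 9.** *(a) The function $\mathsf h^2$ is jointly convex. For nonnegative vectors $u,v,y$, a scalar $s\ge0$ and a stochastic matrix $P$,*

$$\mathsf h^2(y+su,y+sv)\le s\,\mathsf h^2(u,v),\qquad\mathsf h(uP,vP)\le\mathsf h(u,v).$$

*(b) If $\hat p$ is the empirical law of $N$ iid draws from a distribution $p$ on at most $M+1$ symbols, then $\mathbb P\{\mathsf h^2(\hat p,p)>s\}\le2^Me^{-Ns/2}$.*

**Proof.** The function $(u,v)\mapsto u+v-2\sqrt{uv}$ on $\mathbb R_+^2$ is convex and positively homogeneous, hence subadditive. Applying this coordinatewise gives (a).

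For (b), Theorem I.3 of Agrawal (2020) states that, on $k$ symbols and for $0\le\lambda<N$,

$$\mathbb E\exp\{\lambda\,\mathrm{KL}(\hat p\,\|\,p)\}\le(1-\lambda/N)^{-(k-1)}.$$

Take $\lambda=N/2$, and use $\mathsf h^2\le\mathrm{KL}$ and Markov's inequality. ∎

**Lemma 10.** *Let $n\le N$, and let $\vartheta_x\in[0,1]$ be fixed. With probability at least $1-e^{-t}$,*

$$\sum_x\vartheta_xk_x\ge\frac n6\sum_x\vartheta_x\,\mu(x)\min\{1,N\mu(x)\}-t.$$

**Proof.** Multinomial counts are negatively associated, and so is the union of two independent such families. For negatively associated variables, the expectation of a product of nonnegative nonincreasing functions of disjoint subsets is at most the product of their expectations (Joag-Dev and Proschan, 1983). With Jensen's inequality, this gives

$$\mathbb E\exp\Big(-\sum_x\vartheta_xk_x\Big)\le\prod_x\big(\mathbb Ee^{-k_x}\big)^{\vartheta_x}.$$

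Put $u=n\mu(x)$ and $v=N\mu(x)\ge u$. If $u\ge2$, then

$$\mathbb Ee^{-k_x}\le\mathbb Ee^{-n_x}+\mathbb Ee^{-N_x}\le2e^{-(1-1/e)u}\le e^{-u/6}.$$

If $u<2$, then $\mathbb P(k_x\ge1)\ge(1-e^{-u})(1-e^{-v})\ge0.43\cdot0.63\,u\min(1,v)$. Hence

$$\mathbb Ee^{-k_x}\le1-0.63\,\mathbb P(k_x\ge1)\le e^{-u\min(1,v)/6}.$$

In both cases $\mathbb Ee^{-k_x}\le e^{-u\min(1,v)/6}$. Markov's inequality completes the proof. ∎
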